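# Nearly optimal acceleration for smooth quasiconvex programs, given a point in each sublevel set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quasiconvex program whose data have Lipschitz derivatives of order $p$ near a compact convex set. We suppose that one knows in this set, for each constraint separately, a point satisfying it, and also a point, feasible or not, where the objective does not exceed the optimal value. We show that an $\varepsilon$-feasible, $\varepsilon$-optimal point can then be found with $O(\varepsilon^{-2/(3p+1)})$ evaluations of each function and of its first $p$ derivatives, up to logarithmic factors. The bound depends neither on the dimension nor on the number of constraints. Its exponent is that of convex programming, and deterministic methods cannot improve it. For pseudoconvex data, the required points can be computed at a cost independent of $\varepsilon$ if the Slater condition holds and the solution does not minimize the objective on the whole set.

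**Key words:** acceleration, normal cone, oracle complexity, quasiconvex programming, Slater condition, tensor methods.

**Mathematics Subject Classification:** 90C26, 90C60, 26B25

## 1 Introduction

Our aim is to determine how many evaluations are needed to solve the problem

$$(\mathcal M)\qquad \text{minimize } f(x)\ \text{ subject to } x\in C,\ g_1(x)\le 0,\dots,g_m(x)\le 0,$$

where $C$ is convex and the functions are smooth and quasiconvex. Linh and Penot [10] characterized the solutions of such problems by means of the Plastria and Gutiérrez subdifferentials, motivated in part by their algorithmic use [18]. Their multiplier rule recovers the convex one under a qualification such as the Slater condition, provided the solution is not a local minimizer of $f$. We show that assumptions of this kind also restore the convergence rates of convex programming.

We call *anchors* points $a,a_1,\dots,a_m$ such that $f(a)$ is at most the optimal value and $g_i(a_i)\le0$ for each $i$. None of them has to be feasible. Suppose anchors are given in a convex set of diameter $R$ containing $C$, and that near this set the data are quasiconvex and have $L$-Lipschitz derivatives of order $p$. We prove that $(\mathcal M)$ can be solved within $\varepsilon$, both in the objective and in the inequalities, with

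$$O\big((LR^{p+1}/\varepsilon)^{2/(3p+1)}\big)$$

evaluations of order $p$ of each function, up to logarithmic factors (Theorem 5). For $p=1$ this is Nesterov's bound $\sqrt{LR^2/\varepsilon}$ [15]. For $p\ge2$ it is the optimal bound of convex minimization ([1], [2], [13]). Hölder derivatives are covered too. The functions may be constant on open sets, and their sublevel sets may have corners. Without anchors no dimension-free bound holds. For pseudoconvex data, however, anchors can be computed under the two assumptions recalled above (Corollary 6).

As far as we know, the dimension-free bounds available for general quasiconvex problems are those of normalized subgradient methods ([16], [8]). They are of order $\varepsilon^{-2}$, and of order $\varepsilon^{-1}$ for smooth unconstrained problems [6]; see [20] for a lower bound on methods using only normal directions. Known accelerated rates require a quantitative substitute for convexity. If $\kappa\nabla f(x)$ is a Plastria subgradient at every $x$, for a fixed $\kappa$ (compare [10, Prop. 3]), then $f$ is quasar-convex. The methods of [7], and of [12] for a set constraint, then apply, at a cost proportional to $\kappa$.

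The closest results are those of Liu and Grimmer [11] and of Samakhoana and Grimmer [19], to whom the idea of using one reference point for each constraint is due. They obtain accelerated first-order rates for convex programs whose constraint sets have smooth boundaries. Their constants depend on the curvature of these sets and on the depth of the reference points. Smoothness of a quasiconvex function controls none of these quantities, nor $\kappa$.

Our method never tries to decrease the functions. It keeps one point in each sublevel set and brings these points together by homotheties, while the level rises slowly. When a homothety cannot be performed, a multiplier rule for a local problem tells how to move its center. Contractions toward an auxiliary point are familiar in convex optimization ([4], [9]), and our balance between step radius and number of steps is that of [3] and [13]. The new ingredients are the two alternatives of Section 3, which replace the gradient inequality of convex functions.

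We count evaluations only, and they may be made at infeasible points. For $p=1$ the auxiliary problems can be taken convex. For $p\ge2$ they are polynomial programs, and we make no claim about their arithmetic cost.

## 2 Preliminaries: admissible functions and cuts

Throughout, $X$ is a Euclidean space and $B(x,r)$ is a closed ball. We write $N(C,x)$ for the normal cone to a convex set $C$ at $x$, and $\Pi_C$ for the projection onto $C$. We are given nonempty compact convex sets $C\subset D$, numbers $0<r\le R$ with $\operatorname{diam}D\le R$, and an open convex set $U\supset D+B(0,r)$. We fix an integer $p\ge1$, numbers $\nu\in(0,1]$ and $L,M>0$, and we set

$$q:=p+\nu,\qquad \gamma:=\frac{2}{3q-2}.$$

Constants in $O(\cdot)$ depend only on $p$ and $\nu$.

A function $g:U\to\mathbb R$ is *admissible* if it is quasiconvex, of class $C^p$, and

$$\|\nabla g(x)\|\le M,\qquad \|g^{(p)}(x)-g^{(p)}(y)\|\le L\|x-y\|^\nu\qquad\forall x,y\in U.$$

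A *call* to $g$ at $y\in U$ returns its Taylor polynomial $T_yg$ of order $p$. A method knows $C$, $D$ and the constants above, and it may call different functions at different points. The constant $M$ will enter Theorems 4 and 5 only through a logarithm.

Taylor's formula gives

$$|g(x)-T_yg(x)|\le L\|x-y\|^q,\qquad \|\nabla g(x)-\nabla T_yg(x)\|\le L\|x-y\|^{q-1},\tag{1}$$

and quasiconvexity gives

$$g(x')\le g(x)\ \Longrightarrow\ \langle\nabla g(x),x-x'\rangle\ge0.\tag{2}$$

We also use two classical facts.

* *Markov's inequality.* If a polynomial of degree at most $p$ maps $[0,1]$ into an interval of length $\omega$, then its derivative is at most $p^2\omega$ in absolute value on $[0,1]$.
* *The John rule.* Let $u$ minimize $F_0$ on a closed convex set $E$ under finitely many constraints $F_i\le0$, all functions being $C^1$. Then there are $\lambda_0,\lambda_i\ge0$, not all null, such that $\lambda_iF_i(u)=0$ and $-\lambda_0\nabla F_0(u)-\sum_i\lambda_i\nabla F_i(u)\in N(E,u)$.

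**Example.** Let $S$ be a polytope. Let $\beta$ be smooth and nondecreasing on $\mathbb R_+$, null only at $0$, and constant on $[1,\infty)$. Then $g:=\beta(\operatorname{dist}(\cdot,S)^2)$ is admissible with $p=\nu=1$, for suitable $L$ and $M$. The set $\{g\le0\}$ is $S$, and a call made at distance more than $1$ from $S$ gives no indication of its direction.

Until the end of Section 3 we fix $\rho\in(0,r]$ and set

$$B:=B(0,\rho),\quad \eta:=L\rho^q,\quad h:=\min\Big\{\frac{\eta}{2MR},\Big(\frac{\rho}{2R}\Big)^{q/(q-1)}\Big\},\quad H:=\log\frac1h.$$

Note that $h<1/2$. By (1), on a ball of radius $\rho$ centered in $D$, the Taylor polynomial at the center gives the values of $g$ within $\eta$ and its gradient within $\eta/\rho$.

We say that $P\in X$ is a *cut* for a set $Z\subset X$ if

$$\langle P,d\rangle<-\rho\|P\|\qquad\forall d\in Z.$$

A nonzero cut separates $Z$ from $B$. A null cut shows that $Z$ is empty.

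**Lemma 1** Let $w\in B$ and $P\in X$ be such that $\operatorname{dist}(-P,N(B,w))\le\eta/\rho$ and $\langle P,w-d\rangle\ge3\eta$ for all $d\in Z$. Then $P$ is a cut for $Z$.

**Proof.** Write $P=e-n$ with $n\in N(B,w)$ and $\|e\|\le\eta/\rho$. Then $\langle n,w\rangle=\rho\|n\|$, so that for $d\in Z$

$$\langle P,d\rangle\le\langle P,w\rangle-3\eta\le-\rho\|n\|-2\eta\le-\rho\|P\|-\eta.\qquad\square$$

## 3 Alternatives for a contraction step

We begin with a single function. A point $x$ of a sublevel set is moved toward a center $z$, over a distance which may be much larger than $\rho$. Either a correction of size $\rho$ brings it back to almost the same level, or we can separate $z$ from the sublevel set by the margin $\rho/\alpha$, where $\alpha$ is the fraction of the way covered.

**Proposition 2** Let $g$ be admissible, let $x,z\in D$, $t\ge g(x)$, $\alpha\in(0,1/2]$, and set

$$y:=x+\alpha(z-x),\qquad Z:=\{\alpha(\bar x-z):\ \bar x\in D,\ g(\bar x)\le t\}.$$

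With $O(H)$ calls one can find either some $b\in B$ such that $g(y+b)\le t+O(H)\eta$, or a cut for $Z$.

**Proof.** For $s\in[0,1]$ and $v\in B$, put $y_s:=x+s(y-x)\in D$ and

$$\varphi_s(v):=g(y_s+sv)=g\big(x+s(y+v-x)\big),\qquad \pi_s(v):=T_{y_s}g(y_s+sv).$$

The function $\varphi_s$ is quasiconvex, and one call determines $\pi_s$. By (1),

$$|\varphi_s-\pi_s|\le\eta,\qquad\|\nabla\varphi_s-\nabla\pi_s\|\le\eta/\rho\qquad\text{on }B.\tag{3}$$

Let $\Psi(s):=\min_B\varphi_s$ and $\mu(s):=\min_B\pi_s$. Then $|\Psi-\mu|\le\eta$, and every minimizer $v$ of $\pi_s$ on $B$ satisfies $\varphi_s(v)\le\Psi(s)+2\eta$. Since $\|y+v-x\|\le2R$, both $\varphi_s(v)$ and $\Psi(s)$ vary by at most $\eta$ when $s$ varies by at most $h$.

*Step 1: reaching a place where the whole ball is above level $t$.* If $\mu(1)\le t+2\eta$, we take for $b$ a minimizer of $\pi_1$. Otherwise, since $\mu(0)=g(x)\le t$, a bisection with $O(H)$ calls gives $s'<s_0\le s'+h$ such that $\mu(s')\le t+2\eta<\mu(s_0)$. Hence

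$$t+\eta<\Psi(s_0)\le t+4\eta.$$

As $\Psi(0)\le t$, we have $s_0>h$. By quasiconvexity, $\varphi_s(v)\le\max\{t,\varphi_{\tilde s}(v)\}$ whenever $s\le\tilde s$. It follows that on $[s_0,1]$ the functions $s\mapsto\varphi_s(v)$ and $\Psi$ are greater than $t$ and nondecreasing.

*Step 2: following a geometric grid.* Let $K:=104p^2$ and $s_{j+1}:=\min\{1,(1+1/K)s_j\}$. The first index $J$ with $s_J=1$ satisfies $J\le2KH+1$. Let $v_j$ minimize $\pi_{s_j}$ on $B$. With $O(H)$ calls we test, for all $j<J$, whether

$$\varphi_{s_{j+1}}(v_j)\le\varphi_{s_j}(v_j)+\eta.\tag{4}$$

If all these inequalities hold, then $\Psi(s_{j+1})\le\Psi(s_j)+3\eta$ for each $j$. Thus $b:=v_J$ satisfies $g(y+b)\le t+(3J+6)\eta$, as required.

*Step 3: finding a near minimizer with a large radial derivative.* Suppose (4) fails for some $j$. Set

$$v:=v_j,\qquad \psi(s):=\varphi_s(v),\qquad \kappa:=\frac{\eta}{s_{j+1}-s_j}\ge\frac{K\eta}{s_j}.$$

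The function $u(s):=\psi(s)-\psi(s_j)-\kappa(s-s_j)$ satisfies $u(s_j)=0<u(s_{j+1})$. A bisection with $O(H)$ calls gives $[s_-,s_+]\subset[s_j,s_{j+1}]$, of length at most $h$, with $u(s_-)\le0<u(s_+)$. By the mean value theorem, $\psi'>\kappa$ somewhere in this interval.

One call at $y_{s_-}+s_-v$ provides a polynomial which, by (1), approximates $\psi'$ on $[s_-,s_+]$ within $2RL(2Rh)^{q-1}\le\eta$. From now on, $s$ is a maximizer of that polynomial on $[s_-,s_+]$. Then $\psi'(s)\ge\kappa-2\eta\ge\kappa/2$. Moreover,

$$\psi(s)\le\psi(s_-)+\eta\le\psi(s_j)+2\eta\le\Psi(s_j)+4\eta.$$

Therefore

$$s\psi'(s)\ge K\eta/2,\qquad \varphi_s(v)\le\Psi(s)+4\eta.\tag{5}$$

Let $d=\alpha(\bar x-z)\in Z$. Since $y+d-x=\alpha(\bar x-x)$ and $2s\alpha\le1$, the points $x+s(y+d-x)$ and $x+2s(y+d-x)$ belong to $[x,\bar x]$. Hence $g\le t$ at both. Applying (2) with the first of them, we get

$$\langle\nabla\varphi_s(w),w-d\rangle\ge0\qquad\forall w\in B.\tag{6}$$

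Let $G:=\nabla\varphi_s(v)=s\nabla g(y_s+sv)$. Applying (2) with the second point, we get $\langle G,2(v-d)-(y+v-x)\rangle\ge0$. Since $\langle G,y+v-x\rangle=s\psi'(s)$, relation (5) yields

$$\langle G,v-d\rangle\ge K\eta/4=26p^2\eta.\tag{7}$$

*Step 4: combining two gradients.* Let $\theta:=1/(2p^2)$, let $w$ minimize $\pi_s+\theta\langle G,\cdot\rangle$ on $B$, and let $A:=\langle G,v-w\rangle$. We claim that

$$A\le20p^2\eta.\tag{8}$$

We may assume $A>0$. Since $\pi_s(w)\le\pi_s(v)+\theta A$, relations (3) and (5) give $\varphi_s(w)\le\Psi(s)+6\eta+\theta A$. By quasiconvexity, $\varphi_s$ lies between $\Psi(s)$ and $\Psi(s)+6\eta+\theta A$ on the segment $[v,w]$. So $\pi_s$ maps this segment into an interval of length $8\eta+\theta A$. Markov's inequality and (3) give

$$A\le|\langle\nabla\pi_s(v),v-w\rangle|+2\eta\le 8p^2\eta+A/2+2\eta,$$

which proves (8).

The vector $P:=\nabla\varphi_s(w)+\theta G$ is obtained with finitely many further calls, at most three. By the choice of $w$, we have $-\nabla\pi_s(w)-\theta G\in N(B,w)$, whence $\operatorname{dist}(-P,N(B,w))\le\eta/\rho$. By (6), (7) and (8), for all $d\in Z$,

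$$\langle P,w-d\rangle\ge\theta\big(\langle G,v-d\rangle-A\big)\ge6\theta p^2\eta=3\eta.$$

Lemma 1 shows that $P$ is a cut for $Z$. $\square$

We now pass to several functions. Each has its own correction, and we look for a common one.

**Proposition 3** For $i=1,\dots,m$, let $g_i$ be admissible and let $y_i\in D$ and $b_i\in B$ satisfy $g_i(y_i+b_i)\le\ell$. Let $W$ be a closed convex set such that $0\in W$ and $y_i+W\subset D$ for all $i$. Set

$$Z:=\{d\in W:\ g_i(y_i+d)\le\ell\ \ \forall i\}.$$

With two calls to each function one can find either some $v\in W$ such that $g_i(y_i+v)\le\ell+(5H+4)\eta$ for all $i$, or a cut for $Z$.

**Proof.** Let $\pi_i(w):=T_{y_i}g_i(y_i+w)$ and $V:=W\cap B$. We minimize $\sigma$ over $(\sigma,v)\in[h,1]\times V$ under the constraints

$$\pi_i\big(v+\sigma(b_i-v)\big)\le\ell+2\eta+5\eta\log(1/\sigma),\qquad i=1,\dots,m.\tag{9}$$

Since $\pi_i(b_i)\le\ell+\eta$, these inequalities are strict at $(1,0)$. By compactness there is a solution $(\sigma,v)$, and $\sigma<1$. Let $w_i:=v+\sigma(b_i-v)\in B$.

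If $\sigma=h$, then $\|w_i-v\|\le2\rho h\le\eta/M$. Hence $g_i(y_i+v)\le\pi_i(w_i)+2\eta\le\ell+(5H+4)\eta$, and we return $v$.

Suppose $h<\sigma<1$. The John rule gives $\lambda_0,\dots,\lambda_m\ge0$, not all null, with $\lambda_i=0$ for the inactive constraints and

$$\lambda_0+\sum_{i=1}^m\lambda_i\Big(\langle\nabla\pi_i(w_i),b_i-v\rangle+\frac{5\eta}{\sigma}\Big)=0,\qquad -(1-\sigma)\sum_{i=1}^m\lambda_i\nabla\pi_i(w_i)\in N(V,v).$$

By the first relation, $\lambda_1,\dots,\lambda_m$ are not all null, so we may assume that their sum is $1$. Multiplying that relation by $\sigma$, we obtain

$$\sum_{i=1}^m\lambda_i\langle\nabla\pi_i(w_i),v-w_i\rangle\ge5\eta,\qquad -\sum_{i=1}^m\lambda_i\nabla\pi_i(w_i)\in N(V,v).\tag{10}$$

Since $0\in W\cap\operatorname{int}B$, we can write $-\sum_i\lambda_i\nabla\pi_i(w_i)=n+n'$ with $n\in N(W,v)$ and $n'\in N(B,v)$. A second call to each function gives $G_i:=\nabla g_i(y_i+w_i)$. Set $P:=\sum_i\lambda_iG_i+n$. By (1), $\|P+n'\|\le\eta/\rho$.

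Let $d\in Z$. If $\lambda_i>0$, then $\pi_i(w_i)\ge\ell+2\eta$. Hence $g_i(y_i+w_i)>\ell$, and (2) gives $\langle G_i,w_i-d\rangle\ge0$. We also have $\langle n,v-d\rangle\ge0$. Using (10) and $\|v-w_i\|\le2\rho$, we get

$$\langle P,v-d\rangle\ge\sum_{i=1}^m\lambda_i\langle G_i,v-w_i\rangle\ge5\eta-2\eta=3\eta.$$

By Lemma 1, $P$ is a cut for $Z$. $\square$

When $p=1$, problem (9) can be replaced by the convex problem of minimizing $\max_i\pi_i$ on $V$. Let $v$ be a solution. If the value is at most $\ell+7\eta$, then $g_i(y_i+v)\le\ell+8\eta$ for all $i$, which serves equally well below. Otherwise, for each index attaining the maximum, choose $w_i\in[b_i,v]$ with $\pi_i(w_i)=\ell+2\eta$. The multipliers of the convex problem then satisfy (10), and the proof ends as before. In Proposition 2, for $p=1$, one only minimizes affine functions on a ball.

## 4 Complexity of the mathematical programming problem

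For $0<\varepsilon\le Lr^q$ we set

$$Q:=\frac{LR^q}{\varepsilon}\ge1,\qquad\Lambda:=\log\Big(3+Q+\frac{MR}{\varepsilon}\Big)>1.$$

We first treat the system

$$(\mathcal S)\qquad x\in C,\quad g_1(x)\le0,\dots,g_m(x)\le0.$$

**Theorem 4** Let $g_1,\dots,g_m$ be admissible, and let points $a_i\in D$ with $g_i(a_i)\le0$ be given. Let $0<\varepsilon\le Lr^q$. There is a deterministic method which makes

$$O\big(Q^{\gamma}\Lambda^{2+2\gamma}\big)$$

calls to each function and either returns $x\in C$ with $g_i(x)\le\varepsilon$ for all $i$, or correctly reports that $(\mathcal S)$ has no solution.

**Proof.** For a constant $c\ge1$ to be chosen, set

$$\alpha:=\tfrac12(Q\Lambda^2)^{-\gamma},\qquad\eta:=\frac{\alpha\varepsilon}{c\Lambda^2},\qquad\rho:=(\eta/L)^{1/q},\qquad k:=\lceil2\Lambda/\alpha\rceil.$$

Then $\alpha\le1/2$ and $\rho\le r$. From the definition of $H$ we get

$$H\le c_1(1+\log c)\Lambda,\tag{11}$$

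where $c_1$ depends only on $p$ and $\nu$.

The method maintains points $x_0,z\in C$, points $x_1,\dots,x_m\in D$, and a level $t\ge0$, with $g_i(x_i)\le t$ for $i=1,\dots,m$. Initially $x_0=z$ is any point of $C$, $x_i=a_i$ for $i\ge1$, and $t=0$.

At each iteration we put $y_i:=x_i+\alpha(z-x_i)$ for $i=0,\dots,m$, and

$$W:=\{v:\ y_0+v\in C,\ y_i+v\in D\text{ for }i=1,\dots,m\}.$$

This set is closed and convex and contains $0$. If $\bar x$ solves $(\mathcal S)$ and $d:=\alpha(\bar x-z)$, then $y_i+d=(1-\alpha)x_i+\alpha\bar x$. Hence $d\in W$ and $g_i(y_i+d)\le t$ for $i\ge1$.

We apply Proposition 2 to each $g_i$, with the points $x_i$ and $z$. If no cut is found, we apply Proposition 3 to the corrections $b_i$ so obtained, with $\ell:=\max\{t,\max_ig_i(y_i+b_i)\}$. After $O(H)$ calls to each function, we are in one of two cases.

(a) We have $v\in W$ with $g_i(y_i+v)\le t+c_2H\eta$ for all $i\ge1$, where $c_2$ depends only on $p$ and $\nu$. We replace each $x_i$, $i=0,\dots,m$, by $y_i+v$, and $t$ by $t+c_2H\eta$. The center $z$ is unchanged.

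(b) We have a vector $P$ such that

$$\langle P,z-\bar x\rangle>\frac\rho\alpha\|P\|\qquad\text{for every solution }\bar x\text{ of }(\mathcal S).\tag{12}$$

If $P=0$, we report that there is no solution. Otherwise we replace $z$ by $\Pi_C\big(z-\frac\rho\alpha\frac{P}{\|P\|}\big)$ and leave the $x_i$ and $t$ unchanged.

We return $x_0$ when case (a) has occurred $k$ times. We report that there is no solution when case (b) has occurred more than $(\alpha R/\rho)^2$ times.

Such a report is correct. Indeed, if $\bar x$ is a solution, then by (12) each occurrence of (b) decreases $\|z-\bar x\|^2$ by at least $(\rho/\alpha)^2$, and this quantity is initially at most $R^2$.

Suppose now that $x_0$ is returned. Each occurrence of (a) multiplies the differences $x_i-x_0$ by $1-\alpha$. Hence at the end

$$g_i(x_0)\le t+MR(1-\alpha)^k\le t+MRe^{-2\Lambda}\le t+\varepsilon/2.$$

Since $k\le3\Lambda/\alpha$, relation (11) gives

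$$t=kc_2H\eta\le3c_1c_2\frac{1+\log c}{c}\,\varepsilon.$$

We choose $c$, depending only on $p$ and $\nu$, so that this is at most $\varepsilon/2$. Then $g_i(x_0)\le\varepsilon$ for all $i$.

It remains to count the calls. As $Q\Lambda^2=(2\alpha)^{-(3q-2)/2}$, we have

$$\Big(\frac{\alpha R}{\rho}\Big)^2=\alpha^2\Big(\frac{cQ\Lambda^2}{\alpha}\Big)^{2/q}=O\big(\alpha^{2-2/q-(3q-2)/q}\big)=O(1/\alpha).$$

So there are $O(\Lambda/\alpha)$ iterations. By (11), each makes $O(\Lambda)$ calls to each function. $\square$

We turn to problem $(\mathcal M)$. We assume that it is feasible and denote its value by $\bar f$. The method does not know $\bar f$.

**Theorem 5** Let $f,g_1,\dots,g_m$ be admissible. Suppose anchors are given, that is, points $a,a_1,\dots,a_m\in D$ with $f(a)\le\bar f$ and $g_i(a_i)\le0$. Let $0<\varepsilon\le Lr^q$. There is a deterministic method which makes

$$O\Big(\Big(\frac{LR^q}{\varepsilon}\Big)^{2/(3q-2)}\Lambda^{3+2\gamma}\Big)$$

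calls to each function and returns $x\in C$ with $f(x)\le\bar f+\varepsilon$ and $g_i(x)\le\varepsilon$ for all $i$. For data with Lipschitz gradients, the bound is $O(\sqrt{LR^2/\varepsilon}\,\Lambda^4)$.

**Proof.** For $\tau\ge f(a)$, Theorem 4 applies to the functions $f-\tau,g_1,\dots,g_m$ with accuracy $\varepsilon/2$. It either returns a point or shows that $\tau<\bar f$.

Start with $\tau_-:=f(a)\le\bar f$ and $\tau_+:=f(a)+MR\ge\bar f$. A point is returned for $\tau_+$. Bisect $[\tau_-,\tau_+]$, keeping the properties that $\tau_-\le\bar f$ and that a point has been returned for $\tau_+$. After $O(\Lambda)$ runs we have $\tau_+-\tau_-\le\varepsilon/2$. The point $x$ returned for $\tau_+$ then satisfies $g_i(x)\le\varepsilon/2$ and $f(x)\le\tau_++\varepsilon/2\le\bar f+\varepsilon$. $\square$

When there is only a set constraint ($m=0$), the point obtained is feasible. The same bisection, applied to $f_1-\tau,\dots,f_m-\tau$, minimizes $\max_if_i$ on $C$ at the same cost, if the $f_i$ are admissible and a minimizer of each of them on $D$ is known.

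**Example.** Let $-f$ be a utility function which is nondecreasing in each commodity, with $f$ admissible, and let $C$ be a budget set contained in a box $D$. The upper corner of $D$ is an anchor, so Theorem 5 applies without further information.

When anchors are not known, they can be computed under assumptions like those of [10]. A *normal oracle* for $g$ is a procedure which, given $z\in D$, either reports correctly that $z$ minimizes $g$ on $D$, or returns a unit vector $u$ such that $\langle u,x-z\rangle\le0$ whenever $g(x)<g(z)$. Any procedure computing a Plastria subgradient yields one. If $g$ is pseudoconvex, its gradient vanishes only at minimizers, so an ordinary call yields one by (2).

**Corollary 6** Let $f,g_1,\dots,g_m$ be admissible and pseudoconvex or, more generally, admissible and equipped with normal oracles. Suppose that for some $\Delta>0$

$$\min_Df\le\bar f-\Delta,\qquad\min_Dg_i\le-\Delta\quad(i=1,\dots,m).\tag{13}$$

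Let $\delta:=\min\{r,\Delta/M\}$, and let an integer $N>(R/\delta)^2$ be given. Then the conclusion of Theorem 5 holds without given anchors, at the additional cost of $N$ calls to each function and to its normal oracle.

**Proof.** We use the normalized subgradient method [16] on each function separately. Let $g$ be one of them and let $x^\circ$ minimize it on $D$. Starting anywhere in $D$, replace $z$ by $\Pi_D(z-Ru/\sqrt N)$, where $u$ is given by the normal oracle, and stop if a minimizer is reported.

If $g(z)>g(x^\circ)+\Delta$, then $g(x^\circ+\delta u)<g(z)$, whence $\langle u,z-x^\circ\rangle\ge\delta>R/\sqrt N$. The step then decreases $\|z-x^\circ\|^2$ by more than $R^2/N$. This cannot happen at each of the first $N$ steps. So the best of the first $N$ points satisfies $g(z)\le\min_Dg+\Delta$, and it is an anchor by (13). $\square$

If $C\subset\operatorname{int}D$, condition (13) holds for some $\Delta>0$ as soon as the Slater condition is satisfied and some solution of $(\mathcal M)$ is not a local minimizer of $f$. If $\Delta$ is unknown, one may take $N=\lceil Q^\gamma\rceil$. The bound of Theorem 5 is then unchanged, and its conclusion holds for all sufficiently small $\varepsilon$.

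For general quasiconvex data, the anchors cannot simply be omitted.

**Example.** Let $C=D=B(0,R/2)$. Let $\beta$ be smooth and nondecreasing, with $\beta(0)=0$ and $\beta=2$ on $[1,\infty)$. For $\bar x\in C$, set $g(x):=\varepsilon\beta(\|x-\bar x\|^2/\delta^2)$, where $\delta:=c(\varepsilon/L)^{1/q}$. If $c$ is large enough, $g$ is admissible with $M=O(\varepsilon/\delta)$, and $c$ does not depend on the dimension. Outside $B(\bar x,\delta)$, every call returns the constant $2\varepsilon$. A deterministic method which finds a point with $g\le\varepsilon$ for every $\bar x$ must therefore cover $C$ by the balls of radius $\delta$ centered at its queries and its output. It needs at least $(R/2\delta)^{\dim X}-1$ calls.

Finally, we check that the exponent $\gamma$ is optimal for $q\ge2$, even when the data are convex and anchors are given. We use the classical chain function and resisting oracle of convex optimization ([1], [5], [14], [17]), with one more variable to provide an anchor.

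**Proposition 7** Let $q\ge2$, $k\ge1$, $X:=\mathbb R^{2k}\times\mathbb R$, $D:=B(0,R/2)$, $C:=D\cap(\mathbb R^{2k}\times\{0\})$ and $U:=\operatorname{int}B(0,2R)$. For every deterministic method making fewer than $k$ calls, there is a convex admissible function $f$, with $M=O(LR^{q-1})$, $\min_Cf=0$ and $f(0,-R/2)\le0$, such that the point of $C$ returned by the method satisfies

$$f\ge(4q)^{-q}LR^qk^{-1/\gamma}.$$

**Proof.** Let $\delta:=R/(2\sqrt k)$. Given orthonormal vectors $e_1,\dots,e_k\in\mathbb R^{2k}$, set $u_1(\xi):=\delta-\langle e_1,\xi\rangle$ and $u_i(\xi):=\langle e_{i-1}-e_i,\xi\rangle$ for $i\ge2$. Define

$$\chi(\xi):=\sum_{i=1}^k\big(u_i(\xi)\big)_+^q,\qquad f(\xi,\tau):=(2q)^{-q}L\big(\chi(\xi)+(R/2)^{q-1}\tau\big).$$

The linear part $A$ of $(u_1,\dots,u_k)$ has norm at most $2$, and

$$\chi^{(p)}(\xi)[w_1,\dots,w_p]=q(q-1)\cdots(\nu+1)\sum_{i=1}^k\big(u_i(\xi)\big)_+^\nu\prod_{j=1}^p(Aw_j)_i.$$

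As $q\ge2$, either $p\ge2$ or $p=\nu=1$. In both cases the Cauchy–Schwarz inequality shows that $\chi^{(p)}$ is $\nu$-Hölder with constant $(2q)^q$. Also $\|\nabla\chi(\xi)\|\le2q\|u(\xi)\|^{q-1}$. Thus $f$ is convex and admissible, with $M=O(LR^{q-1})$. Since $\chi(\delta\sum_ie_i)=0$, we have $\min_Cf=0$. Since $\chi(0)=\delta^q$, we have $f(0,-R/2)\le0$.

We may assume that the method makes exactly $k-1$ calls. Let $\xi^1,\dots,\xi^{k-1}$ be the first components of its queries and $\xi^k$ that of its output. We choose $e_j$, once $\xi^j$ is known, orthogonal to $\xi^1,\dots,\xi^j,e_1,\dots,e_{j-1}$. Then $u_i(\xi^j)=0$ for $i>j$. So the answer to the $j$th call depends only on $e_1,\dots,e_j$, and the construction is consistent.

Since $\langle e_k,\xi^k\rangle=0$, we have $\sum_iu_i(\xi^k)=\delta$. Jensen's inequality gives $\chi(\xi^k)\ge k^{1-q}\delta^q=(R/2)^qk^{-(3q-2)/2}$, which is the stated bound. $\square$
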